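# Computational Limits of Bayesian Neural Networks in Besov Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian ReLU networks with spike-and-slab or shrinkage priors contract at nearly minimax rates over Besov spaces, and shrinkage priors have been advocated as computationally feasible. We determine how well these posteriors can be approximated in polynomial time. Our lower bounds assume that pseudorandom functions of logarithmic depth exist, which follows from a standard factoring assumption. For regression with smoothness $s$ in any fixed dimension $d\ge1$, the smallest attainable Kullback–Leibler divergence to the posterior is $n^{d/(2s+d)}$, up to logarithmic factors. The total variation distance tends to one, and the posterior mean cannot be computed more accurately than the minimax estimation error. For the adaptive spike-and-slab prior, and for shrinkage priors on a slightly oversized network, the failure occurs at almost every function in the Besov space. For these priors, no valid convergence diagnostic has power at any regression function. The matching algorithm needs no complexity assumption, and its output is nearly minimax.

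## 1 Introduction

A Bayesian neural network (BNN) places a prior on the weights of a network and reports the posterior. Its appeal is that a single distribution supplies both a prediction and a measure of uncertainty. A substantial theory now shows that this distribution concentrates near the true function at almost the best possible rate.

The distribution that is actually reported comes from a Markov chain or a variational algorithm. Lee and Lee (2022) addressed this gap for Besov spaces. Besides analysing spike-and-slab priors, they proposed a continuous shrinkage prior with the same contraction rate, so that gradient-based samplers could be applied. Their aim was a BNN that is both optimal and computable. We ask whether its posterior can be computed by any algorithm and, if not, how closely it can be approached.

### 1.1 Related works

Schmidt-Hieber (2020) and Suzuki (2019) obtained nearly minimax rates for sparse ReLU networks. Polson and Ročková (2018) proved posterior contraction over Hölder classes, and Lee and Lee (2022) treated Besov classes. Later results cover Gaussian weights (Kong and Kim, 2024), heavy-tailed weights (Castillo and Egels, 2024) and adaptive shrinkage in anisotropic spaces (Lee et al., 2025). Chérief-Abdellatif (2020) studied variational approximations. These works do not bound the running time of inference.

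On the computational side, Tiwary et al. (2026) obtain sampling guarantees for very wide networks with smooth activations. Bandeira et al. (2023) construct posteriors on which local Markov chains are slow. Gupta et al. (2024) prove cryptographic hardness of posterior sampling for a specially constructed diffusion prior. Bhatnagar et al. (2011) show that diagnosing convergence is hard for general Markov chains.

Cryptographic hardness of learning networks is well known (Kearns and Valiant, 1994; Daniely and Vardi, 2021). Those results concern growing input dimension, where learning itself is hard. In our setting the dimension may be one and the regression problem is easy. The closest idea is that of Razborov and Rudich (1997): no efficient procedure can distinguish the truth table of a small pseudorandom circuit from a random table.

### 1.2 Main contribution

Let $N_n=n^{d/(2s+d)}$. We prove four results for the priors of Lee and Lee (2022).

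1. Every polynomial-time approximation has Kullback–Leibler divergence at least $cN_n$ to the posterior somewhere in the Besov ball (Theorem 1). The bound extends to other priors, including Gaussian ones.
2. Divergence $N_n(\log n)^C$ is attained in polynomial time, by a distribution that contracts at a nearly minimax rate (Theorem 2).
3. For the adaptive prior and for oversized shrinkage priors, the lower bound holds up to logarithms at almost every regression function, for all algorithms at once (Theorem 3).
4. For the same priors, a valid diagnostic cannot certify convergence at any regression function more often than its own error level (Theorem 4).

To our knowledge, these are the first computational lower bounds for the posteriors studied in BNN contraction theory.

The proofs hide a pseudorandom sign pattern below the noise level. A small network computes the pattern, so the posterior finds it, while an efficient algorithm cannot. The main work is to show that the exact posterior finds the pattern without using an entropy bound, and that it does so even on top of an arbitrary and much more complex function.

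Several ingredients are borrowed. Random sign perturbations come from minimax testing (Ingster and Suslina, 2003), and the change of measure follows Schwartz (1965). Błasiok et al. (2024) used the addition of a small subnetwork to study loss minimizers. The upper bound combines dyadic CART (Donoho, 1997) with a localized prior, a standard device in variational theory.

Section 2 describes the setting, Section 3 states the results and Section 4 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The constants $c,C>0$ do not depend on $n$ and may change from line to line. Given design points $X_1,\dots,X_n$, we identify a function $f$ with its vector of *fitted values* $(f(X_i))_{i\le n}$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|f\|_n^2=|f|^2/n$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. The ReLU function is $\zeta(t)=\max\{t,0\}$.

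### 2.2 Model

The data $\mathbb D_n=(X_i,y_i)_{i\le n}$ are independent, with
$$y_i=f_0(X_i)+\xi_i,\qquad \xi_i\sim N(0,1).$$
The $X_i$ are independent of the noise and have a density on $[0,1]^d$ with values in $[1/R,R]$. Any other known noise variance changes only the constants. For a prior $\Pi$, let $\Pi_n=\Pi(\cdot\mid\mathbb D_n)$, and let $\bar f_n$ be the posterior mean of the fitted values.

### 2.3 Function spaces

Fix $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$, and put $r=\lfloor s\rfloor+1$. Let $w_{r,p}(f,t)$ be the $r$-th modulus of smoothness in $L^p([0,1]^d)$. The Besov norm is
$$\|f\|_{B^s_{p,q}}=\|f\|_{L^p}+\big\|t^{-s}w_{r,p}(f,t)\big\|_{L^q(dt/t)}.$$
For $F>0$, set
$$\mathscr F=\{f:\|f\|_{B^s_{p,q}}\le F,\ \|f\|_\infty\le F\}.$$
The minimax squared error over $\mathscr F$ has order $N_n/n=n^{-2s/(2s+d)}$.

### 2.4 Sparse neural networks and priors

Let $f_\theta$ be the fully connected ReLU network with $L$ hidden layers of width $W$ and an affine output. Its weights and biases form a vector $\theta\in\mathbb R^T$, where $T\asymp LW^2$. The architecture of Lee and Lee (2022), tuned to a smoothness $s_0$ and with spline order at least two, satisfies
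$$L\asymp\log n,\qquad W\asymp n^{d/(2s_0+d)},\qquad S\asymp LW,\qquad n^c\le B\le n^C .$$
Here $S$ is the sparsity and $B$ is the weight bound. We use only these orders, and we allow any $0<s_0\le s$. Their three priors are as follows.

* **Spike-and-slab prior $\Pi_{\rm SS}$.** A uniformly chosen set of $S$ coordinates receives independent $U[-B,B]$ values. The other coordinates are zero.
* **Shrinkage prior $\Pi_{\rm SH}$.** The coordinates are i.i.d., with a density that is at least $e^{-C(\log n)^2}$ on $[-B,B]$. For some $a_n\le B^{1-L}W^{-L}$,
$$\Pi(|\theta_j|>a_n)\le S/T,\qquad \Pi(|\theta_j|>B)\le e^{-W}.$$
The hypotheses of their Theorem 3 imply these conditions for large $n$.
* **Adaptive prior $\Pi_{\rm AD}$.** Draw a Poisson variable $\nu$ with fixed parameter, conditioned to be positive, and put $M=\lceil\nu/(\log n)^2\rceil$. Then use the spike-and-slab prior with
$$L=\lceil H\log n\rceil,\qquad W=HM,\qquad S=LW,\qquad B=M^H.$$
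We take integers $H=H_n\to\infty$ with $H_n\le\log n$.

Given $c_0>0$, let $\mathcal N(k)$ be the set of networks with at most $c_0\log n$ hidden layers and at most $k$ nonzero parameters, each bounded by $\log n$. For the three priors we choose $c_0$ so that $c_0\log n\le L-1$.

### 2.5 Efficient computation

A *machine* is a randomized Turing machine that is given $n$, reads the binary expansions of the data digit by digit, and stops within a number of steps polynomial in $n$.

**Definition 1.** Let $Q_n$ be a data-dependent distribution on network parameters, or directly on fitted values. It is *efficient* if some machine outputs $\hat u\in\mathbb Q^n$ that, given the data, can be coupled with $f\sim Q_n$ so that $|\hat u-f|\le1$ with probability at least $1-1/n$.

This covers any sampler or variational method run for polynomially many steps at polynomial precision. The tolerance allows $Q_n$ to be continuous, so our bounds are not artifacts of rounding.

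**Definition 2.** The distribution $Q_n$ *fails at level $\rho$* on a data set if
$$\mathrm{TV}(Q_n,\Pi_n)\ge1-\frac3n,\qquad \mathrm{KL}(Q_n\,\|\,\Pi_n)\ge\rho,\qquad Q_n\Big(\|f-\bar f_n\|_n^2\ge\frac\rho n\Big)\ge1-\frac2n .$$
Here TV and KL compare the laws of the fitted values.

By data processing, the first two inequalities then also hold for the laws of the weights. The third is of interest when $Q_n$ is the law of a computed estimate of $\bar f_n$, such as a Monte Carlo average.

**Assumption PRF.** There are a constant $c_F$ and, for each $\kappa\ge2$, a distribution on functions $\{0,1\}^\kappa\to\{0,1\}$ with two properties.

1. Every function in its support has a Boolean circuit of fan-in two and depth at most $c_F\log_2\kappa$.
2. Oracle circuits of size polynomial in $\kappa$ distinguish a draw from a uniformly random function with advantage smaller than every power of $1/\kappa$.

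This is the usual assumption that pseudorandom functions exist in $\mathrm{NC}^1$. By Naor and Reingold (2004), it holds if factoring Blum integers, or the decisional Diffie–Hellman problem, is hard for polynomial-size circuits.

## 3 Main results

### Lower bound

The first theorem asks only that the prior give some mass to very small networks.

**Theorem 1.** *Assume PRF. Let $\Pi$ be any sequence of priors such that, for some $c_0,\epsilon>0$,*
$$-\log\Pi\big(\|f-h\|_\infty\le n^{-2}\big)=o(N_n)\tag{1}$$
*uniformly over $h\in\mathcal N(n^\epsilon)$ with $\|h\|_\infty\le F/2$. Then there is $c>0$ such that every efficient $Q_n$ satisfies*
$$\sup_{f_0\in\mathscr F}P_{f_0}\big(Q_n\text{ fails at level }cN_n\big)\to1 .$$

*Proof.* See Appendix C.6. ∎

Thus the numerical error in the posterior mean is at least of order $n^{-s/(2s+d)}$, which is the minimax statistical error. For a variational method, the evidence lower bound stays at least $cN_n$ below the log evidence. Both statements hold for $d=1$ and arbitrarily large $s$.

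**Example 1 (Sparse and shrinkage priors).** By Lemma 4 below, $\Pi_{\rm SS}$, $\Pi_{\rm SH}$ and $\Pi_{\rm AD}$ satisfy (1). The condition is preserved if the output is clipped to $[-F,F]$, or if the prior is conditioned on $\|f\|_\infty\le F$.

**Example 2 (Gaussian prior).** Independent $N(0,1)$ parameters satisfy (1) when $L\asymp\log n$ and $n^c\le W\le N_n^{1-c}$; see Appendix C.4. This includes the architecture $W\asymp N_n^{1/2}$ of Kong and Kim (2024).

### A matching algorithm

**Theorem 2.** *Let $\Pi$ be $\Pi_{\rm SS}$, $\Pi_{\rm SH}$ or $\Pi_{\rm AD}$, with hyperparameters computable in time polynomial in $n$. There are an efficient $Q_n$ on the network parameters and a constant $A$ such that*
$$\mathrm{KL}(Q_n\,\|\,\Pi_n)\le N_n(\log n)^A,\qquad Q_n\big(\|f-f_0\|_n^2\le n^{-2s/(2s+d)}(\log n)^A\big)=1$$
*with $P_{f_0}$-probability tending to one, uniformly over $f_0\in\mathscr F$. The divergence here is taken in the full parameter space.*

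*Proof.* See Appendix C.7. ∎

The algorithm needs only an upper bound for $s$. Under PRF, Theorems 1 and 2 show that $d/(2s+d)$ is the exact exponent of polynomial-time posterior approximation.

### Almost every regression function

A supremum over $\mathscr F$ could be driven by rare functions. To rule this out we use prevalence, the infinite-dimensional version of "Lebesgue almost every" (Hunt et al., 1992). A Borel subset of a complete metric linear space is *prevalent* if some compactly supported probability measure gives full mass to every translate of it.

**Theorem 3.** *Assume PRF. Let $\Pi=\Pi_{\rm AD}$, or $\Pi=\Pi_{\rm SH}$ with $s_0<s$. There are a constant $A$ and a prevalent subset of $B^s_{p,q}\cap L^\infty$ such that, for every $f_0$ in this subset and every efficient $Q_n$,*
$$P_{f_0}\big(Q_n\text{ fails at level }N_n(\log n)^{-A}\big)\to1 .$$

*Proof.* See Appendix C.8. ∎

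Here $f_0$ depends neither on $n$ nor on the algorithm, and the limit is along all sample sizes.

### Convergence diagnostics

One might still hope to recognize the data sets on which a sampler works. A *diagnostic* for $Q_n$ is a machine with output $\mathsf T_n\in\{0,1\}$, where $1$ declares convergence. It may run the sampler many times and inspect the runs. It has *level $\beta$* if
$$\limsup_{n}\ \sup_{f_0\in\mathscr F}P_{f_0}\big(\mathsf T_n=1,\ \mathrm{TV}(Q_n,\Pi_n)>0.99\big)\le\beta .$$

**Theorem 4.** *Under the assumptions of Theorem 3, let $Q_n$ be efficient and let $\mathsf T_n$ have level $\beta$. Then every $g$ with $\|g\|_{B^s_{p,q}}<F$ and $\|g\|_\infty<F$ satisfies*
$$\limsup_nP_g(\mathsf T_n=1)\le\beta .$$

*Proof.* See Appendix C.9. ∎

A coin that declares convergence with probability $\beta$ therefore does as well as any diagnostic, even when the regression function is constant.

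## 4 Conclusions

Under a standard cryptographic assumption, replacing a spike-and-slab prior by a continuous shrinkage prior does not make the posterior computable. The obstacle is the mass that the prior gives to small deep networks. Polynomial time suffices to come within $n^{d/(2s+d)}$ of the posterior in KL, up to logarithms, while keeping a nearly minimax rate. It does not suffice to come closer. Guarantees at a finer scale, including those for credible sets, therefore cannot be transferred to an algorithm by arguing that it converges to the posterior.

The results have limits. They are asymptotic and concern networks of growing depth. They do not show that any particular named function is hard to sample from. Theorems 3 and 4 do not cover $\Pi_{\rm SS}$, or $\Pi_{\rm SH}$ with $s_0=s$. Finally, the algorithm of Theorem 2 is combinatorial, and we do not know whether a gradient-based sampler attains the same bound.

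## References

Bandeira, A., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* 381.

Bhatnagar, N., Bogdanov, A. and Mossel, E. (2011). The computational complexity of estimating MCMC convergence time. *RANDOM*.

Birman, M. and Solomyak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

Błasiok, J., Gopalan, P., Hu, L., Kalai, A. and Nakkiran, P. (2024). Loss minimization yields multicalibration for large neural networks. *ITCS*.

Castillo, I. and Egels, P. (2024). Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369.

Chérief-Abdellatif, B.-E. (2020). Convergence rates of variational inference in sparse deep learning. *ICML*.

Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.

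Dekel, S. and Leviatan, D. (2004). Whitney estimates for convex domains with applications to multivariate piecewise polynomial approximation. *Found. Comput. Math.* 4.

DeVore, R. and Popov, V. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* 305.

Donoho, D. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* 25.

Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. *ICML*.

Hunt, B., Sauer, T. and Yorke, J. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27.

Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kearns, M. and Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM* 41.

Kong, I. and Kim, Y. (2024). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. arXiv:2403.14225.

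Lee, K. and Lee, J. (2022). Asymptotic properties for Bayesian neural network in Besov space. *NeurIPS*.

Lee, K., Lin, L., Park, J. and Jeong, S. (2025). Posterior contraction for sparse neural networks in Besov spaces with intrinsic dimensionality. arXiv:2506.19144.

Naor, M. and Reingold, O. (2004). Number-theoretic constructions of efficient pseudo-random functions. *J. ACM* 51.

Polson, N. and Ročková, V. (2018). Posterior concentration for sparse deep learning. *NeurIPS*.

Razborov, A. and Rudich, S. (1997). Natural proofs. *J. Comput. System Sci.* 55.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*.

Tiwary, N., Jhajharia, M. and Banerjee, A. (2026). Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.

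Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

## A Separation from the posterior

Throughout the appendices $n$ is large, and *whp* means with probability $1-O(n^{-2})$. Exponents of $\log n$ never depend on $F$.

Let
$$\varphi(t)=\prod_{l=1}^d\big(\zeta(4t_l-1)\,\zeta(3-4t_l)\big)^{r+1}.$$
This is a $C^r$ function with values in $[0,1]$ and support $[1/4,3/4]^d$. For $J\ge1$, put $m=2^{Jd}$ and $\varphi_j(x)=\varphi(2^Jx-j)$ for $j\in\{0,\dots,2^J-1\}^d$. For $0<\tau\le1$ and $\omega\in\{\pm1\}^m$, define
$$v=\tau\sum_j\omega_j\varphi_j .$$
The supports are disjoint, so $w_{r,p}(v,t)\le C\tau\min\{1,(2^Jt)^r\}$. Hence
$$\|v\|_\infty\le\tau,\qquad\|v\|_{B^s_{p,q}}\le C\tau2^{Js}.\tag{2}$$

Laws $\mu_J$ on $\{\pm1\}^m$ are *pseudorandom* if, for every $C$ and all large $J$, no circuit of size $m^C$ distinguishes $\mu_J$ from the uniform law with advantage $m^{-C}$.

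Define the likelihood ratio and two of its integrals by
$$\Lambda(f)=e^{\langle\xi,f-f_0\rangle-|f-f_0|^2/2},\qquad Z=\int\Lambda(f)\,d\Pi,\qquad Z^+=\int\Lambda(f+v/2)\,d\Pi .$$
For a given machine, let $\mathcal E_n(\rho)$ be the event that some finite set $D\subset\mathbb Q^n$ satisfies
$$P(\hat u\in D\mid\mathbb D_n)\ge1-\frac1n,\qquad\Pi_n\big(\operatorname{dist}(f,D)\le1\big)\le e^{-\rho},\qquad\operatorname{dist}(\bar f_n,D)^2\ge\rho .$$
This event is defined by the data alone.

For $\rho\ge\log n$, the event $\mathcal E_n(4\rho)$ implies that every $Q_n$ simulated by the machine fails at level $\rho$. Indeed, the $1$-neighbourhood of $D$ has $Q_n$-mass at least $1-2/n$ and $\Pi_n$-mass at most $e^{-4\rho}$. This gives the TV bound, and also $\mathrm{KL}\ge(1-2/n)4\rho-\log2\ge\rho$. Points of this neighbourhood are at distance at least $2\sqrt\rho-1\ge\sqrt\rho$ from $\bar f_n$.

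**Lemma 1.** *There are constants $\gamma_0,c_1>0$ with the following property. Fix a machine and pseudorandom laws $\mu_J$. Let $J$ and $\tau$ depend on $n$, put $\gamma=\tau^2n/m$, and suppose that*
$$\gamma\le\gamma_0,\qquad\gamma m\ge n^c,\qquad m\le n^{1-c}.$$
*Let $f_0=g+v$ with $\|g\|_\infty\le C$ and $\omega\sim\mu_J$. Suppose that, for a deterministic sequence $\delta_n\to0$, whp*
$$-\log Z\le\delta_nm,\qquad\log(Z^+/Z)\le\delta_n\gamma m.\tag{3}$$
*Then $\mathcal E_n(c_1\gamma m)$ holds whp. The conclusion is uniform in $g$ if the hypothesis is.*

*Proof.* See Appendix C.1. ∎

## B Properties of neural network priors

**Lemma 2.** *Assume PRF and fix $c_0,\epsilon>0$. There are pseudorandom laws $\mu_J$ such that $v$ is uniformly within $n^{-2}$ of a member of $\mathcal N(n^\epsilon)$ whenever $m\le n$, $\tau\le1$ and $\omega\in\operatorname{supp}\mu_J$.*

*Proof.* See Appendix C.2. ∎

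Put $\bar J=\lceil d^{-1}\log_2n\rceil$. Let $\mathcal H_n$ consist of the piecewise polynomials of degree less than $r$ on partitions of $[0,1]^d$ into dyadic cubes of level at most $\bar J$. The coefficients, in the local coordinates of each cube, are restricted to $n^{-1}\mathbb Z\cap[-n,n]$. Let $K(h)$ be the number of cubes of $h\in\mathcal H_n$.

**Lemma 3.** *There is a fixed power $\ell_n$ of $\lceil\log n\rceil$ such that the following hold.*

*(i) From $h\in\mathcal H_n$ one can construct $\tilde h\in\mathcal N(K(h)\ell_n)$ in polynomial time. Whp, $\max_i|\tilde h(X_i)-h(X_i)|\le n^{-2}$ for all $h$.*

*(ii) For each $f_0\in\mathscr F$ there is $h_0\in\mathcal H_n$ with $K(h_0)\ell_n\le CN_n/\log n$ such that, whp, $-\log\Lambda(h_0)\le N_n(\log n)^C$.*

*Proof.* See Appendix C.3. ∎

**Lemma 4.** *Let $1\le k_0\le W/8$ for $\Pi_{\rm SS}$ and $\Pi_{\rm SH}$, and let $1\le k_0\le n^2$ for $\Pi_{\rm AD}$. Each $h\in\mathcal N(k_0)$ has an explicit event $E(h)\subset\{\|f_\theta-h\|_\infty\le n^{-2}\}$ with*
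$$-\log\Pi(E(h))\le k_0(\log n)^{A_0},$$
*where $A_0\ge2$ is a fixed integer.*

*Proof.* See Appendix C.4. ∎

**Lemma 5.** *The following hold whp, uniformly over $f_0\in\mathscr F$.*

*(i) For each of the three priors, $-\log Z\le N_n(\log n)^{A_1}$ for a constant $A_1$.*

*(ii) Let $\Pi$ be as in Theorem 3. If $v/2$ is uniformly within $n^{-2}$ of a member of $\mathcal N(N_n^{1/10})$, then $\log(Z^+/Z)\le N_n^{1/5}(\log n)^C$.*

*Proof.* See Appendix C.5. ∎

## C Proofs

We use one stability bound repeatedly. Suppose that $|\xi|^2\le2n$, which holds whp, and that $\max_i|f(X_i)-f'(X_i)|\le3n^{-2}$. Then
$$\Lambda(f)\le e\,\Lambda(f')+e^{-n^2/4}.\tag{4}$$
To see this, write $\Lambda(f)=e^{|\xi|^2/2-|y-f|^2/2}$. If $|y-f|\le n$, the logarithms of $\Lambda(f)$ and $\Lambda(f')$ differ by at most one. Otherwise $\Lambda(f)\le e^{n-n^2/2}$. In particular, $\Lambda(f')\ge\Lambda(f)/3$ whenever $\Lambda(f)\ge e^{-n}$.

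### C.1 Proof of Lemma 1

Put $\alpha_j=\tau|\varphi_j|$. Each $|\varphi_j|^2$ is a sum of independent variables in $[0,1]$ whose total mean has order $n/m\ge n^c$. By Chernoff's bound, whp
$$\gamma/C_1\le\alpha_j^2\le C_1\gamma\quad\text{for all }j,$$
where $C_1\ge1$ depends only on $\varphi$ and $R$. We work with such a design.

The vectors $e_j=\varphi_j/|\varphi_j|$ are orthonormal, and $v=\sum_j\alpha_j\omega_je_j$. Let $\mathsf P$ be the projection onto their span. Set $b=1/(96C_1^2)$ and $\gamma_0=b^2/C_1$, so that $\gamma m/C_1\le|v|^2\le b^2m$. Define
$$G_t=\big\{u\in\mathbb R^n:\ |\mathsf P(u-g)|\le tb\sqrt m,\ \ \langle u-g,v\rangle\ge|v|^2/t\big\}.$$
Then $\operatorname{dist}(G_2,G_3^c)\ge|v|/6$ and $\operatorname{dist}(G_3,G_4^c)\ge|v|/12$.

*Step 1: the posterior concentrates on $G_2$.* Write $\Delta=f-f_0$ and $\eta=b^2/8$. A Gaussian change of measure gives
$$\mathbb E_\xi\big[e^{-\eta|\mathsf P\xi|^2}\Lambda(f)\big]=(1+2\eta)^{-m/2}e^{-\eta|\mathsf P\Delta|^2/(1+2\eta)}\le e^{-\eta m+\eta^2m-\eta|\mathsf P\Delta|^2/2}.$$
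Multiply by $e^{\eta|\mathsf P\Delta|^2/2}$, integrate over $\Pi$ and apply Markov's inequality. Since $|\mathsf P\xi|^2\le m+C\sqrt{m\log n}$ whp, the first bound in (3) gives, whp,
$$\int e^{\eta|\mathsf P\Delta|^2/2}\,d\Pi_n\le\frac{n^2}{Z}\,e^{\eta|\mathsf P\xi|^2-\eta m+\eta^2m}\le e^{2\eta^2m}.$$
Hence $\Pi_n(|\mathsf P\Delta|>b\sqrt m)\le e^{-2\eta^2m}$. By Jensen's inequality, $|\mathsf P(\bar f_n-f_0)|\le b\sqrt m$.

Next expand $\Lambda(f+v/2)$. The second bound in (3), together with $|\langle\xi,v\rangle|\le2|v|\sqrt{\log n}$, gives whp
$$\int e^{-\langle\Delta,v\rangle/2}\,d\Pi_n=\frac{Z^+}{Z}\,e^{|v|^2/8-\langle\xi,v\rangle/2}\le e^{|v|^2/6}.$$
Hence $\Pi_n(\langle\Delta,v\rangle<-|v|^2/2)\le e^{-|v|^2/12}$, and $\langle\bar f_n-f_0,v\rangle\ge-|v|^2/3$. Since $f-g=\Delta+v$, we conclude that whp
$$\Pi_n(G_2^c)\le e^{-c\gamma m},\qquad\bar f_n\in G_2.\tag{5}$$

*Step 2: with uniform signs, the output avoids $G_4$.* Suppose for this step that $\omega$ is uniform. Put $z_j=\langle y-g,e_j\rangle$ and $\beta_j=\langle\hat u-g,e_j\rangle$. Outside probability $e^{-m/2}$, we have $|z|\le|v|+|\mathsf P\xi|\le3\sqrt m$. Membership in $G_4$ requires $|\beta|\le4b\sqrt m$, so assume both bounds.

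Given the data and the machine's coins, the signs are independent with means $\tanh(\alpha_jz_j)$. Therefore $\langle\hat u-g,v\rangle=\sum_j\beta_j\alpha_j\omega_j$ has conditional mean at most
$$C_1\gamma|\beta||z|\le12bC_1\gamma m\le|v|^2/8 .$$
By Hoeffding's inequality, it reaches $|v|^2/4$ with conditional probability at most
$$\exp\Big(-\frac{|v|^4}{128\,C_1\gamma|\beta|^2}\Big)\le e^{-c\gamma m}.$$
Thus $P(\hat u\in G_4)\le2e^{-c\gamma m}$.

*Step 3: with pseudorandom signs, the output avoids $G_3$.* Let the machine run for at most $t(n)$ steps. We build a randomized circuit with input $\omega$. It stores polynomially many digits of the numbers $X_i$, $g(X_i)$ and $\tau\varphi_j(X_i)$, and of the vectors $e_j$. It simulates $y=g+v+\xi$ to accuracy $2^{-t(n)-n}$. Each $y_i$ has a bounded density, so the digits read by the machine are correct outside probability $O(n2^{-n})$.

The circuit runs the machine. It accepts if $\hat u\in G_3$ and rejects if $\hat u\notin G_4$, and it may give either answer in between. The gap between the two sets allows this test to be done at polynomial precision. The circuit has size polynomial in $n$, hence in $m$, and its coins can be fixed without reducing its advantage.

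Pseudorandomness and Step 2 now give $P(\hat u\in G_3)\le n^{-3}$ for $\omega\sim\mu_J$. The size bound does not depend on $g$ or on the design, so this estimate is uniform.

By Markov's inequality, whp the conditional probability of $\hat u\in G_3$, given the data and $\omega$, is at most $1/n$. Let $D$ be the finite set of possible outputs that lie outside $G_3$. Since $\operatorname{dist}(G_2,D)\ge|v|/6>1$, (5) yields $\mathcal E_n(c_1\gamma m)$. ∎

### C.2 Proof of Lemma 2

Call a sequence of networks *light* if its parameters are bounded by $\log n$, its depth is $o(\log n)$, and it has at most $(\log n)^C$ nonzero parameters. Values can be passed between layers by $t=\zeta(t)-\zeta(-t)$. Light networks are therefore closed under a bounded number of compositions, and under polylogarithmically many parallel copies. We use three facts.

(a) Multiplication by a number of size at most $n^C$ is light, using a chain of $O(\log n/\log\log n)$ layers. Hence any network of fixed size with parameters bounded by $n^C$ has a light realization.

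(b) Let $\mathsf t_i$ be the $i$-th iterate of the tent map $\min\{2x,2-2x\}$ on $[0,1]$. For $i\le\frac12\log_2\log n$, it is a network with one hidden layer, $2^i$ units and parameters at most $2^{i+1}\le\log n$. Composing such blocks shows that $\mathsf t_i$ is light for all $i\le C\log n$.

(c) On $[0,1]$ we have $|x^2-x+\sum_{i=1}^I4^{-i}\mathsf t_i(x)|\le4^{-I}$ (Yarotsky, 2017). Products follow from $xx'=2((x+x')/2)^2-x^2/2-x'^2/2$ and clipping to $[0,1]$. So a polynomial of fixed degree on a unit cube of fixed dimension, with coefficients at most $n^C$, is within $n^{-3}$ of a light network.

The map $\mathsf t_J$ sends each dyadic interval of level $J$ affinely onto $[0,1]$. By the symmetry of $\varphi$,
$$\psi(x):=\sum_j\varphi_j(x)=\varphi\big(\mathsf t_J(x_1),\dots,\mathsf t_J(x_d)\big).$$
By (a)–(c), $\psi$ is within $n^{-3}$ of a light network.

The $dJ$ bits $\mathbf 1\{\mathsf t_i(x_l)>1/2\}$, for $0\le i<J$ and $l\le d$, are constant inside each dyadic cube of level $J$. They give different cubes different labels. Where $\psi>0$, we have $|\mathsf t_i(x_l)-1/2|\ge2^{-J-2}$. So clipping $2^{J+2}(\mathsf t_i(x_l)-1/2)$ to $[0,1]$ is a light network that computes these bits exactly wherever $\psi>0$.

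Take $\kappa=\max\{2,dJ,\lceil m^{\epsilon'}\rceil\}$ and draw a function from Assumption PRF. Let $(\omega_j+1)/2$ be its value at the label of cube $j$, padded with zeros. This defines $\mu_J$, which is pseudorandom because $m$ is polynomial in $\kappa$.

Unfold the Boolean circuit into a formula of size $O(\kappa^{c_F})$. Realize NOT by $1-x$ and AND by $\zeta(x+x'-1)$; both preserve $[0,1]$. We obtain a network $w$ with values in $[0,1]$ that equals $(\omega_j+1)/2$ wherever $\varphi_j>0$. Then, at every point,
$$v=\tau\big[\zeta(\psi+w-1)-\zeta(\psi-w)\big].$$
Replacing $\psi$ by its approximation changes this by at most $2n^{-3}$. The resulting network has size at most $\kappa^{c_F}(\log n)^C$ and depth at most $o(\log n)+C\log\kappa$. For small $\epsilon'$, it lies in $\mathcal N(n^\epsilon)$. ∎

### C.3 Proof of Lemma 3

(i) For a cube $I=\prod_l[a_l,b_l]$, put
$$u_I(x)=\zeta\Big(1-n^4\sum_l\big[\zeta(a_l+n^{-4}-x_l)+\zeta(x_l-b_l+n^{-4})\big]\Big).$$
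This vanishes outside $I$, and equals one at points of $I$ that are at least $n^{-4}$ from its boundary.

Clip the local coordinates of $I$ to $[0,1]^d$. Using (c), approximate the polynomial of $h$ on $I$ by a light network $\tilde P_I$. It satisfies $|\tilde P_I|\le n^2$. Define
$$\tilde h=\sum_I\Big[\zeta\big(\tilde P_I-n^2(1-u_I)\big)-\zeta\big(-\tilde P_I-n^2(1-u_I)\big)\Big].$$
Each summand is light. We have $|\tilde h-h|\le n^{-3}$ except within $n^{-4}$ of the $O(n)$ hyperplanes of the finest grid. Whp no design point lies there.

(ii) We use adaptive partitioning in the manner of Birman and Solomyak (1967). If $p>2$, replace it by $2$. In either case $w_{r,p}(f_0,t)\le Ct^s$ and $\lambda:=sp+dp/2-d>0$.

For a dyadic cube $I$ of volume $|I|$, let $P_I$ be a best $L^p(I)$ approximation of $f_0$ of degree less than $r$. Put $e(I)=|I|^{-1/p}\|f_0-P_I\|_{L^p(I)}$. Whitney's inequality, summed over a grid (DeVore and Popov, 1988; Dekel and Leviatan, 2004), states that
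$$\sum_{I\text{ of level }j}|I|\,e(I)^p\le C\,w_{r,p}(f_0,2^{-j})^p\le C2^{-jsp}.$$
Equivalence of quasi-norms on polynomials gives $\|P_I\|_{L^\infty(I)}\le C$. It also gives $\|P_{I'}-P_I\|_{L^\infty(I')}\le Ce(I)$ for each child $I'$ of $I$.

Let $K=N_n/(\ell_n\log n)$ and $t=K^{-(2s+d)/d}$. Using $\min\{x,t\}\le t^{1-p/2}x^{p/2}$, we get
$$b_j:=\sum_{I\text{ of level }j}\min\{|I|e(I)^2,t\}\le CKt\,\min\Big\{\frac{2^{jd}}K,\Big(\frac{2^{jd}}K\Big)^{-\lambda/d}\Big\}.$$
Call a cube *large* if its level is below $\bar J$ and $|I|e(I)^2>t$. Split every dyadic cube that contains a large cube. At level $j$, at most $\min\{2^{jd},\sum_{i\ge j}b_i/t\}$ cubes are split. So the partition has at most $CK$ cubes.

Let $h$ equal $P_I$ on each cube $I$ of the partition. None of these cubes contains a large cube. At level $\bar J$, boundedness shows that the squared $L^2$ error is at most $C2^{-\bar Jsp}$. Telescoping down to that level gives
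$$\|f_0-h\|_{L^2}\le C2^{-\bar Jsp/2}+C\sum_j\sqrt{b_j}\le CK^{-s/d},$$
where we used $sp/d\ge2s/(2s+d)$. Rounding the coefficients gives $h_0\in\mathcal H_n$ with the same bound.

By Chernoff's bound, whp $|h_0-f_0|^2\le CnK^{-2s/d}\le N_n(\log n)^C$. A Gaussian tail bound then gives, whp, $-\log\Lambda(h_0)\le|h_0-f_0|^2+2\log n$. ∎

### C.4 Proof of Lemma 4

Suppose that $\|\theta\|_2,\|\theta'\|_2\le G$. Replacing one layer at a time gives
$$\|f_\theta-f_{\theta'}\|_\infty\le\sqrt{d+1}\,(L+1)(G+1)^L\|\theta-\theta'\|_2.\tag{6}$$

Call a parameter *off* if it is zero or, under $\Pi_{\rm SH}$, if its absolute value is at most $a_n$. Under $\Pi_{\rm SH}$, call a parameter vector *regular* if all its entries are bounded by $B$ and at most $2S$ of them are not off. A prior draw is irregular with probability at most $Te^{-W}+e^{-S/3}$. A regular vector has norm at most $2B\sqrt S$.

By (6), setting off parameters to zero in a vector of norm at most $3B\sqrt S$ changes the function by at most
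$$n^C(4B\sqrt S)^La_n\le n^C(4\sqrt S/W)^L\le n^{-3}.\tag{7}$$

Extend $h$ to $L$ hidden layers by carrying $\zeta(h)$ and $\zeta(-h)$. The extension has no output bias and at most $k=2k_0+2L$ nonzero parameters, which we call the *targets*. It uses at most $2k$ units. For $\Pi_{\rm AD}$, first require $M=2k$, which has probability at least $e^{-Ck(\log n)^3}$. In all cases we then have $2k\le W$, $B\ge\log n+1$ and $S/T\asymp1/W$.

A *placement* $U$ assigns the units of the extension to distinct units in the corresponding layers of the prior's network. A parameter is *attached* to $U$ if it is a bias, an incoming weight or an outgoing weight of one of these units. Let $\theta^{-U}$ be $\theta$ with all attached parameters set to zero.

Let $E_U$ be the event that each target is matched to within $\delta=n^{-CL}$ and that every other attached parameter is off. Once those off parameters are set to zero, the network is the sum of two separate networks. By (6) and (7), on $E_U$ we have
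$$\|f_\theta-f_{\theta^{-U}}-h\|_\infty\le2n^{-3},\tag{8}$$
provided, under $\Pi_{\rm SH}$, that $\theta^{-U}$ is regular.

Fix one placement. Define $E(h)$ by requiring $E_U$, that all remaining parameters of the output layer be off, and, under $\Pi_{\rm SH}$, that $\theta^{-U}$ be regular. On this event $\|f_\theta-h\|_\infty\le3n^{-3}$. The number $t$ of parameters required to be off is at most $CkW=o(T)$.

Under $\Pi_{\rm SH}$, independence gives
$$\Pi(E(h))\ge\tfrac12\,(1-S/T)^t\big(\delta e^{-C(\log n)^2}\big)^k .$$
Under the other two priors, first put the targets in the support, and then draw the rest of the support without replacement. Given the architecture, this yields
$$\Pi(E(h))\ge T^{-k}\Big(1-\frac t{T-S}\Big)^S(\delta/B)^k .$$
Since $tS/T\le Ck$, both bounds are at least $\exp(-k_0(\log n)^{A_0})$ for a suitable $A_0$. ∎

For Example 2, use the same event with two changes: "off" means at most $\delta$ in absolute value, and "regular" means $\|\theta^{-U}\|_2^2\le2T$. Inequality (6) still gives the required accuracy. The negative log probability is at most $CkW(\log n)^2$, which is $o(N_n)$ when $k_0=n^\epsilon$ and $\epsilon$ is small.

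### C.5 Proof of Lemma 5

(i) Restrict the integral defining $Z$ to $E(\tilde h_0)$, with $h_0$ from Lemma 3. By (4), whp $Z\ge\Pi(E(\tilde h_0))\Lambda(h_0)/3$. Lemmas 3 and 4 give the claim.

(ii) Let $h\in\mathcal N(k_0)$ approximate $v/2$, where $k_0=N_n^{1/10}$. Keep the notation of C.4. We show that $h$ can be added to a prior draw at a small cost in probability.

Since $\mathbb E\Lambda(f+v/2)=1$ for each $f$, a fixed set of prior mass $\pi_0$ contributes at most $n^2\pi_0$ to $Z^+$ whp.

*Shrinkage prior.* Call a unit *spare* if all its outgoing weights are off. Units are spare independently, each with probability at least $(1-S/T)^W\ge c$. So, outside prior mass $e^{-cW}$, the vector $\theta$ is regular and some placement consists of spare units. Because $s_0<s$, we have $W\ge n^cN_n$. By part (i), the exceptional set contributes at most $Z$ to $Z^+$ whp.

Fix a placement $U$. Given $\theta\sim\Pi$, form $\theta'$ by redrawing the attached parameters from the prior conditioned on $E_U$. The law of $\theta'$ is $\Pi(\cdot\mid E_U)$, which is at most $e^{k(\log n)^C}\Pi$.

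If $\theta$ is regular and $U$ consists of spare units, then (7) gives $\|f_\theta-f_{\theta^{-U}}\|_\infty\le n^{-3}$. Together with (8), this gives
$$\|f_{\theta'}-f_\theta-v/2\|_\infty\le3n^{-2}.\tag{9}$$
By (4), such $\theta$ contribute at most $e^{k(\log n)^C+1}Z+e^{-n^2/4}$ to $Z^+$. Summing over the at most $W^{2k}$ placements, and using $Z\ge e^{-n}$, proves the claim.

*Adaptive prior.* The set $\{M>n^2\}$ has prior mass $O(e^{-n^2})$, so it contributes at most $Z$ whp. For $M\le n^2$, pass to $M'=M+2k$, and mark the new hyperparameters with primes. This adds $2kH$ units to each layer and $k'=2kHL$ to the sparsity.

Keep $\theta$ on the old units, and set all weights between old and new units to zero. Place $h$ on the new units. Among the parameters of this new block, fix $k'$ positions that include the targets. This is possible because the block has at least $(L-1)(2kH)^2\ge k'$ parameters. Draw these $k'$ values uniformly within $\delta$ of their targets, taking the target to be zero at the extra positions. Set the rest of the block to zero.

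The resulting $\theta'$ satisfies (9), and it determines $\theta$. The density of its law with respect to $\Pi$ is
$$\frac{\pi(M)}{\pi(M')}\cdot\frac{\binom{T'}{S'}}{\binom TS}\cdot\Big(\frac{B'}B\Big)^S\cdot\Big(\frac{B'}\delta\Big)^{k'},$$
where $\pi$ is the prior of $M$. We bound the logarithms of the four factors in turn.

* The Poisson values corresponding to $M$ and $M'$ differ by at most $(2k+1)(\log n)^2$. In this range, consecutive Poisson probabilities differ by a factor of at most $n^C$. So the first logarithm is at most $Ck(\log n)^3$.
* We have $T'/T\le(1+2k/M)^2$ and $T\ge2S$. So the second is at most $k'\log T'+S(T'-T)/(T-S)\le k'\log T'+16HLk^2$.
* The third equals $H^2LM\log(1+2k/M)\le2H^2Lk$.
* The fourth is at most $k'(\log n)^C$.

Their sum is at most $k^2(\log n)^C$. By (4),
$$Z^+\le Z+e^{k^2(\log n)^C+1}Z+e^{-n^2/4}.$$
Since $Z\ge e^{-n}$ and $k\le3N_n^{1/10}$, the claim follows. ∎

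### C.6 Proof of Theorem 1

Take $\mu_J$ from Lemma 2 and $g=0$. Choose $J$ with $N_n\le m<2^dN_n$, and set $\tau=c_22^{-Js}$. For a small constant $c_2$, (2) gives $f_0=v\in\mathscr F$, and $c\le\gamma\le\gamma_0$.

Since $\Lambda(v)=1$, Lemma 2 together with (1) and (4) gives $-\log Z\le o(N_n)$ whp, uniformly in $\omega$. Also $\mathbb EZ^+=1$, so $Z^+\le n^2$ whp. Thus (3) holds.

By Lemma 1, the probability of $\mathcal E_n(cN_n)$, averaged over $\omega$, is $1-O(n^{-2})$. Some $\omega$ attains at least this average. ∎

### C.7 Proof of Theorem 2

Put $\lambda_n=\ell_n\lceil\log n\rceil^{A_0}$. Let $\hat h$ minimize
$$\tfrac12|y-h|^2+\lambda_nK(h)$$
over $\mathcal H_n$, up to an additive error of one. For $\Pi_{\rm SS}$ and $\Pi_{\rm SH}$, impose the constraint $K(h)\ell_n\le W/8$.

There are $O(n)$ dyadic cubes and polynomially many admissible polynomials on each. A recursion from the finest level finds the best fit for every cube and every number of pieces. So $\hat h$ is computable in polynomial time. On the negligible event that some $|y_i|$ exceeds $n$, the algorithm may return $\hat h=0$.

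Let $\tilde h$ be the network that Lemma 3(i) assigns to $\hat h$, and set $Q_n=\Pi(\cdot\mid E(\tilde h))$. Its fitted values are within $n^{-2}$ of those of $\tilde h$, so $Q_n$ is efficient.

The criterion differs from $\lambda_nK(h)-\log\Lambda(h)$ by a term that does not depend on $h$. The function $h_0$ of Lemma 3(ii) satisfies the constraint. Comparing with it gives, whp,
$$\lambda_nK(\hat h)-\log\Lambda(\hat h)\le N_n(\log n)^C.\tag{10}$$
Moreover, $Z\le n^2$ whp. By Lemma 4, (4) and (10),
$$\mathrm{KL}(Q_n\,\|\,\Pi_n)=\log Z-\log\Pi(E(\tilde h))-\int\log\Lambda\,dQ_n\le N_n(\log n)^A .$$

It remains to prove the contraction rate. At most $n^{CK}$ members of $\mathcal H_n$ have $K$ cubes, and $\mathbb E_\xi\Lambda(h)^{1/2}=e^{-|h-f_0|^2/8}$. Therefore
$$\mathbb E\sum_{h\in\mathcal H_n}e^{-\lambda_nK(h)/2}\Lambda(h)^{1/2}e^{|h-f_0|^2/8}\le\sum_{K\ge1}n^{CK}e^{-\lambda_nK/2}\le1 .$$
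Whp every term of the first sum is at most $n^2$. Applying this to $\hat h$ and using (10) gives $|\hat h-f_0|^2\le N_n(\log n)^C$. Draws from $Q_n$ are within $2n^{-2}$ of $\hat h$ at each design point, which completes the proof. ∎

### C.8 Proof of Theorem 3

Take $\mu_J$ from Lemma 2 with $n^\epsilon=N_n^{1/10}$. Put $\vartheta=\min\{1,p,q\}$. Let $v_J$ be the function $v$ at level $J$ with amplitude $\tau_J=2^{-Js}J^{-2/\vartheta}$. Draw its signs from $\mu_J$, independently across $J$.

The $\vartheta$-th power of each of the two terms in the Besov norm is subadditive. By (2), the series $V=\sum_{J\ge1}v_J$ therefore converges in $B^s_{p,q}\cap L^\infty$, uniformly over all signs. Each $v_J$ takes finitely many values, so the law $\mu$ of $V$ has compact support.

Fix any $g\in B^s_{p,q}\cap L^\infty$ and any machine. All the functions $g+V$ lie in one ball $\mathscr F$. Given $n$, let $J$ be the first level with $m\ge N_n(\log n)^{A_1+1}$. Then $\gamma\to0$ and
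$$\gamma m=n\tau_J^2\ge N_n(\log n)^{-C}.$$

Condition on the signs at all other levels. Apply Lemma 1 with perturbation $v_J$ and base function $g+\sum_{J'\ne J}v_{J'}$. Lemma 5 verifies both bounds in (3), uniformly in those signs. So for some $A$ independent of $g$, and with $\rho_n=N_n(\log n)^{-A}$,
$$\int P_{g+V}\big(\mathcal E_n(4\rho_n)^c\big)\,d\mu(V)=O(n^{-2}).$$
The right side is summable in $n$. Hence $P_{g+V}(\mathcal E_n(4\rho_n))\to1$ for $\mu$-almost every $V$.

Let $\mathscr H$ be the set of $f_0$ such that $P_{f_0}(\mathcal E_n(4\rho_n))\to1$ for every machine. There are countably many machines, and each of these probabilities is continuous in $f_0$. So $\mathscr H$ is a Borel set, and $\mu(\mathscr H-g)=1$ for every $g$. Thus $\mathscr H$ is prevalent. The conclusion follows because $\mathcal E_n(4\rho_n)$ implies failure at level $\rho_n$. ∎

### C.9 Proof of Theorem 4

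Choose $\mu_J$ and $J$ as in C.8, but take the amplitude $\tau$ for which $\gamma=m^{-3/4}$. Then $\tau^22^{2Js}\le m^{-3/4}(\log n)^C\to0$. By (2), $g+v\in\mathscr F$ for every $\omega$ and all large $n$.

Since $N_n^{1/5}(\log n)^C=o(m^{1/4})$ and $\gamma m=m^{1/4}$, Lemma 5 again gives (3). By Lemma 1, the event $\mathrm{TV}(Q_n,\Pi_n)>0.99$ has probability tending to one under $\int P_{g+v}\,d\mu_J(\omega)$. The level condition therefore implies
$$\limsup_n\int P_{g+v}(\mathsf T_n=1)\,d\mu_J(\omega)\le\beta .$$

Now use the circuit from Step 3 of C.1, with the diagnostic's answer as its output. It shows that replacing $\mu_J$ by the uniform law changes this integral by $o(1)$.

For uniform signs, and for a design as in C.1, the likelihood ratio of the mixture with respect to $P_g$ has second moment
$$\mathbb E_{\omega,\omega'}\exp\Big(\sum_j\alpha_j^2\omega_j\omega_j'\Big)=\prod_j\cosh(\alpha_j^2)\le e^{C_1^2\gamma^2m/2}\to1 .$$
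So the total variation distance between this mixture and $P_g$ tends to zero. Hence $\limsup_nP_g(\mathsf T_n=1)\le\beta$. ∎
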